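\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,fullpage}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\epsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wig}{\mathsf w}
\allowdisplaybreaks

\begin{document}
\title{Optimal linear response in the zero-noise limit:\\ a localisation transition for Pomeau--Manneville maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what becomes of the $L^2$-optimal infinitesimal perturbations of a noisy Pomeau--Manneville map when the noise amplitude $\ep$ tends to zero. The map has exponent $0<\alpha<1$, and the noise is smooth, symmetric, unimodal, bounded, and reflected at the boundary. For the expectation of a Lipschitz observable there is a transition at $\alpha=1/3$. (i)~If $\alpha<1/3$ and the central limit variance $\sigma^2$ is positive, the maximal response is asymptotic to an explicit multiple of $\sigma/\ep$, and the optimal perturbation oscillates over the whole interval. (ii)~If $\alpha>1/3$ and the mean of the observable differs from its value at the neutral fixed point, the maximal response is asymptotic to an explicit multiple of $\ep^{-(1+4\alpha)/(2+\alpha)}$. The optimal perturbation then concentrates at that point, with a profile that depends on the observable only through a sign. For the mixing rate there is no transition: the spectral gap is asymptotic to a multiple of $\ep^{2\alpha/(2+\alpha)}$, and the perturbation that increases it fastest always concentrates, with a profile that we identify.
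\end{abstract}

[{\bf MSC2020}]: 37H30, 37E05, 37C30, 47A55

\section{Introduction}

Additive noise makes the statistics of a mixing map respond differentiably even to very rough changes of the map. One can therefore look for the \emph{optimal} change: the infinitesimal perturbation of unit $L^2$ norm that most increases the expectation of an observable, or the rate of mixing. Antown, Froyland and Galatolo \cite{AFG} solved both problems for a fixed noise. Their solutions involve a resolvent or a pair of eigenfunctions, and so say little by themselves about where one should act on the system or how much can be gained.

In this paper we ask \emph{where the optimal perturbation goes as the noise is removed}. We do so for the first example of \cite{AFG}, the Pomeau--Manneville map. The optimiser computed there for an observable has two kinds of features: a peak next to the neutral fixed point, and dips at preimages of the discontinuity, which multiply as the noise decreases. Two mechanisms compete. One may act on orbits while they linger near the fixed point, or use the expansion to steer them from afar.

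We briefly review related work. Optimal response was developed for finite Markov chains in \cite{ADF}. After \cite{AFG} it was extended to smooth perturbations of expanding and hyperbolic maps \cite{FG,GN,FP}, to stochastic differential equations \cite{DFGJN}, and to data-driven models \cite{FGP}. In these works the noise is fixed or absent, and we know of no result on the zero-noise asymptotics of the optimum.

For intermittent circle maps with additive noise, Shen and van Strien \cite{SvS} proved that the stationary densities converge in $L^1$; rates were studied numerically in \cite{Lin}. The degeneration of the spectrum for small holes and for Ulam approximations is examined in \cite{FMS}. Replacing a noisy map near a tangency by a diffusion is an old idea in physics \cite{ETW,HNS}, and it predicts the length and time scales used below. We are not aware of an earlier proof of the resulting asymptotics for the spectral gap.

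We show that the competition is decided at the exponent $\alpha=1/3$. This lies strictly inside the range $\alpha<1/2$ in which correlations are summable and the central limit theorem holds. For $\alpha<1/2$, noise amplitude $\ep$ and a nondegenerate Lipschitz observable, our results give
\begin{equation}\label{intro}
(\text{maximal response})^2\sim C_1\,\sigma^2\,\ep^{-2}+C_2\,\Delta^2\,\ep^{-2(1+4\alpha)/(2+\alpha)} ,
\end{equation}
and for $1/2\le\alpha<1$ the same holds without the first term. Here $\sigma^2$ is the central limit variance of the observable for the noiseless map, $\Delta$ is its mean minus its value at the fixed point, and nondegenerate means that the coefficient of the leading power does not vanish. The constants are explicit and independent of the observable. The first term comes from a perturbation that oscillates throughout the interval. The second comes from a bump of width $\ep^{2/(2+\alpha)}$ at the fixed point.

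That variance bounds response is a known consequence of the Cram\'er--Rao inequality \cite{DS}. To get the exact constant $C_1$ we compute the local power spectrum of the solution of the Poisson equation at frequencies of order $1/\ep$. The outcome is a form of Batchelor's law \cite{Bat}, including its dissipative cutoff. Cumulative versions of that law for mixing flows are proved in \cite{BBP,LM}, and the ratio of variance to Lyapunov exponent plays a similar role for expanding circle maps in \cite{McM}.

The paper is organised as follows. Section \ref{s2} introduces the system and the two optimisation problems. Section \ref{s3} states the results for observables (Theorem \ref{thmA}) and for the mixing rate (Theorem \ref{thmB}). Section \ref{s4} contains estimates common to both proofs, which are given in Sections \ref{s5} and \ref{s6}. In Section \ref{s7} we return to the example of \cite{AFG}. The power spectrum is computed in the appendices.

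\section{Optimal response for the noisy Pomeau--Manneville map}\label{s2}

\subsection{The map and the noise}

Fix $0<\alpha<1$, and let $T(x)=x(1+(2x)^\alpha)$ on $[0,1/2)$ and $T(x)=2x-1$ on $[1/2,1]$. Let $g_0,g_1$ be the left and right inverse branches, and let $\cL\psi=\sum_i g_i'\,\psi\circ g_i$ be the transfer operator. A \emph{word} is a finite composition of $g_0$ and $g_1$. We use the following standard facts \cite{LSV,Y}.
\begin{itemize}
\item[(F1)] $T$ has a unique absolutely continuous invariant probability measure $\mu=f_0\,dx$. It is mixing, $f_0$ is locally Lipschitz on $(0,1]$, and $f_0(x)\asymp x^{-\alpha}$.
\item[(F2)] $g_0^n(x)\asymp(n+x^{-\alpha})^{-1/\alpha}$ and $(g_0^n)'(x)\asymp(g_0^n(x)/x)^{1+\alpha}$, uniformly in $n\ge0$ and $x\in(0,1]$.
\item[(F3)] For each $r>0$, $|g''/g'|$ is bounded on $[r,1]$ uniformly over words $g$.
\end{itemize}
Put $j=f_0(1/2)/2$ and $\chi=\int\log T'\,d\mu$.

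The noisy system with reflecting boundary is $x_{n+1}=\mathrm{dist}(T(x_n)+\ep\omega_n,2\mathbb Z)$, where the $\omega_n$ are i.i.d.\ with density $\rho$ and variance $s^2$. Our standing assumption is:
\begin{itemize}
\item[(N)] $\rho\in C^2(\R)$ is even, supported in $[-1,1]$, and nonincreasing on $[0,1]$.
\end{itemize}
For a convolution kernel $\theta$ write $\theta_\ep=\ep^{-1}\theta(\cdot/\ep)$ and $\hat\theta(\xi)=\int e^{-i\xi\omega}\theta(\omega)\,d\omega$. Let $K\psi=\rho_\ep*\tilde\psi$, where $\tilde\psi$ is the even $2$-periodic extension of $\psi$. The transfer operator of the noisy system and its adjoint are
\[
L=K\cL,\qquad P\psi=(K\psi)\circ T.
\]
We usually omit $\ep$ from the notation. It is always small, unlabelled limits are taken as $\ep\to0$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on it.

For fixed $\ep$ and any interval $I$, $K\one_I$ is bounded below on $I$. Hence $\inf L^n\one_I>0$ when $I$ is the image of a word of length $n$. For large $n$, every transition density is uniformly bounded below on one of these $2^n$ intervals. Thus Doeblin's condition holds, and there is a unique stationary density $f=\lim_nL^n1$. We set $h=\cL f$, so that $f=Kh\in C^1$.

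\subsection{The two optimisation problems}

Let $c$ be a real Lipschitz observable and $\bar c=c-\int cf$. Let $u$ be the bounded solution of
\begin{equation}\label{poisson}
u-Pu=\bar c,\qquad \int_0^1u\,dx=0 .
\end{equation}
By \cite[Section 6]{AFG}, the derivative of the stationary expectation of $c$ in the direction of a map perturbation $\dot T\in L^2$ is $\int\dot T\,G$, where
\[
G=f\cdot(Ku)'\circ T .
\]
Suppose next that $\lambda\in(0,1)$ is an algebraically simple eigenvalue, larger in modulus than all others except $1$, with $P\psi=\lambda\psi$ and $L(fk)=\lambda fk$. By the same reference, the derivative of the gap $1-\lambda$ is $\int\dot T\,G^{\rm gap}$, where
\[
G^{\rm gap}=-\frac{fk\cdot(K\psi)'\circ T}{\int fk\psi}.
\]

\begin{problem}\label{p1}
Maximise $\int\dot T\,G$ subject to $\|\dot T\|_2\le1$.
\end{problem}
\begin{problem}\label{p2}
Maximise $\int\dot T\,G^{\rm gap}$ subject to $\|\dot T\|_2\le1$.
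\end{problem}
The maximal responses are $\|G\|_2$ and $\|G^{\rm gap}\|_2$. When these are nonzero, the unique optimisers are $\dot T_c=G/\|G\|_2$ and $\dot T_{\rm gap}=G^{\rm gap}/\|G^{\rm gap}\|_2$ \cite[Section 7]{AFG}.

\section{Explicit formulae for the limiting optimal perturbations}\label{s3}

Drift and diffusion balance at a distance $\delta$ from the origin, on a time scale $1/\eta$, where
\[
\eta=(2\delta)^\alpha,\quad \tfrac12s^2\ep^2=\eta\delta^2;\qquad\text{that is,}\quad 2\delta=(2s^2\ep^2)^{1/(2+\alpha)} .
\]
Note that $\ep=o(\delta)$. In the variable $y=x/\delta$ we use
\[
\cA=\partial_y^2+y^{1+\alpha}\partial_y,\qquad V(y)=\frac{y^{2+\alpha}}{2+\alpha}.
\]
Rescaled functions such as $G(\delta\,\cdot)$ are extended by zero to $(0,\infty)$.

\subsection{The expectation of an observable}

Let $c_0=c-\int c\,d\mu$ and $\Delta=\int c\,d\mu-c(0)$. For $\alpha<1/2$ let
\[
\sigma^2=\sigma^2(c)=\int c_0^2\,d\mu+2\sum_{n\ge1}\int c_0\cdot c_0\circ T^n\,d\mu
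\]
be the variance in the central limit theorem for $T$. The following objects do not depend on $c$:
\begin{gather*}
J(x)=\int_0^\infty\xi\prod_{n\ge0}\hat\rho\Big(\frac{\xi}{(T^n)'(x)}\Big)^2d\xi,\qquad W=\frac{f_0^2\cdot J\circ T}{\chi},\\
\Pi(y)=\int_0^ye^{V(z)}dz\int_y^\infty ze^{-V(z)}dz,\qquad b=\frac{j^2}{s^2}\int_0^\infty\Pi^2 .
\end{gather*}
The function $J$ is bounded, and it is positive almost everywhere because $(T^n)'$ grows exponentially almost everywhere. Thus $0<\int W<\infty$ when $\alpha<1/2$. The profile $\Pi$ is positive, vanishes linearly at $0$, and decays like $y^{-1-2\alpha}$.

\begin{theorem}[Localisation transition]\label{thmA}
Let $0<\alpha<1$, let $\rho$ satisfy (N), and let $c$ be Lipschitz.
\begin{enumerate}
\item[(I)] If $\alpha<1/3$, then $\ep G\to0$ weakly in $L^2$, while $\ep^2G^2dx\to\sigma^2W\,dx$ weakly as measures on $[0,1]$. In particular, if $\sigma>0$,
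\[
\|G\|_2\sim\frac\sigma\ep\Big(\int W\Big)^{1/2},\qquad \dot T_c^2\,dx\to\frac{W\,dx}{\int W}.
\]
\item[(II)] If $\alpha=1/3$, then $\ep^2G^2dx$ converges weakly to the sum of $\sigma^2W\,dx$ and an atom of mass $b\Delta^2$ at $0$.
\item[(III)] If $\alpha>1/3$, then $\eta^2\delta\,G(\delta\,\cdot)\to j\Delta\Pi$ in $L^2(0,\infty)$. In particular, if $\Delta\ne0$,
\[
\|G\|_2\sim\frac{j|\Delta|\,\|\Pi\|_2}{\eta^2\delta^{1/2}}\asymp\ep^{-\frac{1+4\alpha}{2+\alpha}},\qquad
\delta^{1/2}\dot T_c(\delta\,\cdot)\to\mathrm{sgn}(\Delta)\frac{\Pi}{\|\Pi\|_2}\ \text{ in }L^2(0,\infty).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{s5}.
\end{proof}

Below the threshold, uncorrelated observables call for asymptotically orthogonal controls. Above it, one control is asymptotically optimal for all observables with $\Delta>0$.

\begin{corollary}
Assume (N) and let $c_1,c_2$ be Lipschitz. If $\alpha<1/3$ and both variances are positive, then $\int\dot T_{c_1}\dot T_{c_2}$ tends to the asymptotic correlation coefficient of their Birkhoff sums,
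\[
\frac{\sigma^2(c_1+c_2)-\sigma^2(c_1-c_2)}{4\sigma(c_1)\sigma(c_2)}.
\]
If $1/3<\alpha<1$ and $\Delta(c_1)\Delta(c_2)\neq0$, it tends to $\mathrm{sgn}(\Delta(c_1)\Delta(c_2))$.
\end{corollary}
\begin{proof}
Since $G$ is linear in $c$, the first claim follows from (I) by polarisation. The second follows from (III).
\end{proof}

\subsection{The mixing rate}

The operator $-\cA$ with a Neumann condition at $0$ is self-adjoint on $L^2((0,\infty),e^Vdy)$ and has a compact positive inverse (Section \ref{s61}). Let $\nu>0$ be its lowest eigenvalue and $\Psi>0$ the eigenfunction with $\int e^V\Psi^2=1$. Put
\[
\Xi(y)=-e^{V(y)}\Psi(y)\Psi'(y)=\nu\,\Psi(y)\int_0^ye^V\Psi .
\]

\begin{theorem}\label{thmB}
Let $0<\alpha<1$ and let $\rho$ satisfy (N). For small $\ep$, the operator $L$ has an algebraically simple eigenvalue $\lambda\in(0,1)$ such that every eigenvalue other than $1$ and $\lambda$ has modulus less than $\lambda$. One has
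\[
1-\lambda\sim\nu\eta=\nu\,(2s^2\ep^2)^{\alpha/(2+\alpha)},\qquad \delta^2G^{\rm gap}(\delta\,\cdot)\to\Xi\ \text{ in }L^2(0,\infty).
\]
In particular, $\|G^{\rm gap}\|_2\sim\|\Xi\|_2\,\delta^{-3/2}$ and $\delta^{1/2}\dot T_{\rm gap}(\delta\,\cdot)\to\Xi/\|\Xi\|_2$ in $L^2(0,\infty)$.
\end{theorem}
\begin{proof}
See Section \ref{s6}.
\end{proof}

\section{Estimates that are uniform in the noise amplitude}\label{s4}

In this section we describe the stationary density and prove two inequalities for functions that are nearly invariant under $P$. From now on $\br x=x+\delta$, and $\gamma\in(0,1)$ is an arbitrarily small number on which constants may depend.

\subsection{Monotonicity and the stationary density}

The operator $K$ is self-adjoint and $K1=1$. For $t,x\in[0,1]$,
\begin{equation}\label{kappa}
\kappa(t,x):=-(K\one_{[0,t]})'(x)=\rho_\ep(x-t)-\rho_\ep(x+t)-\rho_\ep(2-x-t)\ge0 .
\end{equation}
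Indeed, at most one of the last two terms is nonzero, and by (N) it does not exceed the first. So $K$ preserves the cone of nonnegative nonincreasing functions. As in \cite{LSV}, so does $\psi\mapsto g_i'\,\psi\circ g_i$, and therefore $f$ and $h$ are nonincreasing. Since $K\one_{[0,t]}$ has values in $[0,1]$ and integral $t$, we also have
\begin{equation}\label{major}
\int_0^tK\psi\le\int_0^t\psi\qquad\text{for nonincreasing }\psi\in L^1 .
\end{equation}

\begin{lemma}\label{density}
We have $f\asymp h\asymp\br x^{-\alpha}$. Both $f$ and $h$ converge to $f_0$ in $L^1$ and uniformly on each $[r,1]$, $r>0$. For $y>0$,
\[
F_\ep(y):=\frac{\eta f(\delta y)}{j}\to F(y):=e^{V(y)}\int_y^\infty ze^{-V(z)}dz .
\]
\end{lemma}
\begin{proof}
Stationarity can be written as
\begin{equation}\label{flux}
\int_{g_0t}^tf+\int_0^t(h-Kh)=\int_{1/2}^{g_1t}f .
\end{equation}
The second term is nonnegative by \eqref{major}, the right side is at most $t$, and $t-g_0t\asymp t^{1+\alpha}$. Hence $f(t)\lesssim t^{-\alpha}$, and the same holds for $h$. By Helly's theorem the densities $f$ are precompact in $L^1$. Every limit is $\cL$-invariant, so equals $f_0$, and monotonicity gives $f\to f_0$ pointwise on $(0,1)$. Moreover $f(1)\ge h(1)=g_0'(1)f(1/2)+f(1)/2$, so $\liminf f(1)\ge2g_0'(1)f_0(1/2)=f_0(1)$. Thus the convergence also holds at $1$, and by monotonicity it is uniform on $[r,1]$. The convergence of $h=\cL f$ follows.

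Now integrate \eqref{flux} over $t\in[0,r]$, where $2\ep\le r\le1/2$. The second term becomes $\int h\,(I-K)(r-\cdot)_+$, and $(I-K)(r-\cdot)_+$ is supported within $\ep$ of $\{0,r\}$. Computing it gives
\begin{equation}\label{flux2}
\int_0^r\!\!\int_{g_0t}^tf\,dx\,dt+\eta\delta^2\big(\bar h(0)-\bar h(r)\big)=\int_0^r\!\!\int_{1/2}^{g_1t}f\,dx\,dt\asymp r^2 .
\end{equation}
Here $\bar h=\theta_\ep*\tilde h$, for the probability density $\theta(t)=2s^{-2}\int(\omega-|t|)_+\rho(\omega)d\omega$. The choice $r=\delta$ gives $\bar h(0)\lesssim\delta^{-\alpha}$. As $h$ is monotone, $f(0)=Kh(0)\lesssim\bar h(0)$, which proves the upper bounds.

The second term of \eqref{flux2} is therefore $O(\delta^2)$, and the inner integral of the first is $O(t)$. So if $A$ is a large constant and $r\ge A\delta$, the range $r/A\le t\le r$ contributes $\gtrsim r^2$ to the first term. This gives $f(g_0(r/A))\gtrsim r^{-\alpha}$. With monotonicity and $f\gtrsim1$, the lower bounds follow.

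Finally let $F_*$ be a Helly limit of $F_\ep$. Put $r=\delta y$ in \eqref{flux2} and divide by $j\delta^2$. At continuity points of $F_*$ we obtain $\int_0^yz^{1+\alpha}F_*\,dz+\text{const}-F_*(y)=y^2/2$. Hence $-F_*'+y^{1+\alpha}F_*=y$, and the only bounded solution is $F$.
\end{proof}

\subsection{Local variance and two inequalities}

For a real or complex $v\in L^2$, let $\Gamma[v]=K|v|^2-|Kv|^2$. Thus $\Gamma[v](x)$ is the variance of $\tilde v(x+\ep\omega)$, and its square root is a seminorm in $v$. For each fixed $A$,
\begin{gather}
\int h\,\Gamma[v]=\int f\,(|v|^2-|Pv|^2),\label{diss}\\
\ep^2|(Kv)'|^2\lesssim\Gamma[v]\quad\text{pointwise},\label{CR}\\
\|v-Kv\|_2^2+\frac1\ep\iint_{|x-y|\le A\ep}|v(x)-v(y)|^2dx\,dy\lesssim\int\Gamma[v].\label{near}
\end{gather}
Identity \eqref{diss} is stationarity. Inequality \eqref{CR} follows from Cauchy--Schwarz, since $\int\rho'=0$ and $(\rho')^2\le2\|\rho''\|_\infty\rho$. For \eqref{near}, expand $v$ in the functions $\cos(\pi nx)$. On these $K$ acts by $\hat\rho(\pi n\ep)$, and $1-\hat\rho(\xi)^2\asymp\min(1,\xi^2)$.

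The first inequality uses the expansion of $T$ to carry \eqref{near} to all larger scales with almost no loss.

\begin{lemma}\label{scales}
For $v\in L^2$, $|\lambda|\le1$ and $\ep\le\ell\le1$,
\[
\frac1\ell\iint_{|x-y|\le\ell}|v(x)-v(y)|^2dx\,dy\lesssim\Big(\frac\ell\ep\Big)^\gamma\mathcal E,\qquad\text{where }\ \mathcal E=\int\Gamma[v]+\|Pv-\lambda v\|_2^2 .
\]
In particular $\|v-\int v\|_2^2\lesssim\ep^{-\gamma}\mathcal E$.
\end{lemma}
\begin{proof}
Let $a(x,y)=\ep^\gamma(\ep+|x-y|)^{-1-\gamma}$ and $\mathcal N=\iint|v(x)-v(y)|^2a(x,y)\,dx\,dy<\infty$. It suffices to show $\mathcal N\lesssim\mathcal E$.

We have $v-\lambda v\circ g_i=(v-Kv)+(Pv-\lambda v)\circ g_i$. By \eqref{near} and telescoping, for a word $g$ of length $n$ the function $d_g=v-\lambda^nv\circ g$ satisfies $\|d_g\|_2^2\le C_g\mathcal E$. Also
\begin{equation}\label{three}
|v(x)-v(y)|^2\le3|v(gx)-v(gy)|^2+3|d_g(x)|^2+3|d_g(y)|^2 .
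\end{equation}
The words $g_0^{n_1}g_1\cdots g_0^{n_m}g_1$ have distortion bounded independently of $m$, by (F3). For given $m$ their images $I_g$ tile $[0,1]$ up to a null set and have length at most $2^{-m}$. Choose finitely many of them, with total length at least $1/2$, so that $\sum|I_g|^{1-\gamma}\ge2^{m\gamma-1}$. Let $1/A$ be the least value of their derivatives. If $|x-y|\ge A\ep$, then $|gx-gy|\ge\ep$, and so
\[
\sum_gg'(x)g'(y)\,a(gx,gy)\ge C^{-1}\sum_g|I_g|^{1-\gamma}a(x,y)\ge4a(x,y),
\]
once $m$ is fixed large enough. Multiply \eqref{three} by $g'(x)g'(y)a(gx,gy)$, sum over $g$ and integrate. Use \eqref{near} for the region $|x-y|\le A\ep$, and note that $\int a(x,y)dy\lesssim1$. Since the squares $I_g\times I_g$ are essentially disjoint, we obtain $4\mathcal N\le3\mathcal N+C\mathcal E$.
\end{proof}

The second inequality controls a function near the neutral point by its values away from it.

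\begin{lemma}\label{green}
For $v\in L^2$ and $\delta\le r\le1$,
\[
\frac1r\int_0^r|v|^2\lesssim\int_{1/4}^1|v|^2+\int_0^{1/4}\frac{f}{r+x}\,\big(|v|^2-|Pv|^2\big)_+dx .
\]
\end{lemma}
\begin{proof}
Let $L_-\psi=L(\one_{[0,1/2)}\psi)$ and $w=\sum_{n\ge0}L_-^n\one_{[0,r]}$. Since $f-L_-f=K(\frac12f\circ g_1)\gtrsim1$, we have $w\lesssim f$. The function $w$ is nonincreasing and $w=\one_{[0,r]}+L_-w$. By \eqref{major}, $\int_0^tw\le r+\int_0^{g_0t}w$, so $w(t)\lesssim rt^{-1-\alpha}$. Together these bounds give $w\lesssim rf/(r+x)$. Now use $\int_0^r|v|^2=\int_0^1w|v|^2-\int_0^{1/2}w\,P|v|^2$ and $P|v|^2\ge|Pv|^2$.
\end{proof}

\section{The optimal response of an observable}\label{s5}

In this section we prove Theorem \ref{thmA}. We bound the total local variance of $u$, and then subtract an explicit singular part from $u$.

\subsection{A maximum principle and the asymptotic variance}

\begin{lemma}\label{maxp}
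Let $\alpha\le\beta<1$. If $v$ is real and bounded and $\int_0^1v=0$, then
\[
\sup_{0<t\le1}t^{\beta-1}\Big|\int_0^tv\Big|\lesssim\sup_{0<t\le1}t^{\beta-\alpha-1}\Big|\int_0^t(v-Pv)\Big| .
\]
\end{lemma}
\begin{proof}
Let $U(t)=\int_0^tv$ and $U_1(t)=\int_0^tKv$. Since $U(0)=U(1)=0$,
\begin{equation}\label{U1}
U_1(t)=\int_0^1\kappa(t,x)U(x)\,dx .
\end{equation}
Put $\Theta(t)=t^{1-\beta}+6t$ and $A=\sup|U|/\Theta$. As $U$ is Lipschitz, the supremum is attained at some $t_*>0$. By \eqref{kappa}, integration by parts and \eqref{major}, $|U_1(t)|\le A\int_0^tK\Theta'\le A\Theta(t)$.

For $t<1/2$ we have $\int_0^tPv=g_0'(Tt)U_1(Tt)+\int_0^{Tt}|g_0''|U_1$. This expression is monotone in $U_1$, so
\[
\Big|\int_0^tPv\Big|\le A\int_0^t\Theta'\circ T\le A\big(\Theta(t)-C^{-1}t^{1-\beta+\alpha}\big),
\]
because $x^{-\beta}-(Tx)^{-\beta}\gtrsim x^{\alpha-\beta}$. For $t\ge1/2$ we have $\int_0^tPv=\int_0^1|g_0''|U_1+\frac12U_1(2t-1)$. Since $\int|g_0''|\le1$ and $\int x|g_0''|=\frac12-g_0'(1)\le\frac16$, its modulus is at most $A(6t-\frac12)\le A(\Theta(t)-\frac12)$. In both cases, evaluation at $t_*$ gives $At_*^{1-\beta+\alpha}\lesssim|\int_0^{t_*}(v-Pv)|$.
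\end{proof}

Let $\sigma_\ep^2=\int h\,\Gamma[u]$ and $\Sigma=1+\sigma_\ep^2$. By \eqref{poisson} and \eqref{diss}, $\sigma_\ep^2=\int f(2\bar cu-\bar c^2)$.

\begin{lemma}\label{variance}
We have $\Sigma\lesssim\int_0^1\br x^{-2\alpha}dx$. If $\alpha<1/2$, then $\sigma_\ep^2\to\sigma^2$.
\end{lemma}
\begin{proof}
Suppose $\int_0^1v=0$ and $|\int_0^tv|\le At^{1-\beta}$. Integrating by parts twice and using $f'\le0$,
\begin{equation}\label{pair}
\Big|\int f\bar cv\Big|\lesssim A\int t^{1-\beta}(|f'|+f)\,dt\lesssim A\int t^{-\beta}f\,dt .
\end{equation}
By Lemma \ref{maxp} this applies to $u$ with $\beta=\alpha$ and $A\lesssim1$, which gives the first claim.

If $\alpha<1/2$, fix $\beta\in(\alpha,1-\alpha)$ and write $u=\sum_{n<N}P^n\bar c+P^Nu$. Since $L^n\to\cL^n$ strongly on $L^1$, we have $\int f\bar c\,P^n\bar c\to\int c_0\cdot c_0\circ T^nd\mu$. Lemma \ref{maxp} and \eqref{pair}, applied to $P^Nu-\int P^Nu$, give
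\[
\Big|\int f\bar c\,P^Nu\Big|\lesssim\sup_tt^{\beta-\alpha-1}\Big|\int_0^tP^N\bar c\Big| .
\]
The functions $t\mapsto\int_0^tP^N\bar c$ are uniformly Lipschitz and vanish at $0$. By mixing they tend to zero when $\ep\to0$ and then $N\to\infty$. As $\beta>\alpha$, so does the supremum.
\end{proof}

\subsection{Separating the contribution of the neutral point}

Let $\Phi(y)=\int_y^\infty e^{-V(z)}\int_0^ze^{V(t)}dt\,dz$. Then $\cA\Phi=-1$ and $\Pi=-F\Phi'$. Differentiation of
\[
-\Phi'(y)=y\int_0^1e^{-V(y)(1-t^{2+\alpha})}dt
\]
shows that the even extension of $\Phi$ is $C^4$, and that $|\Phi^{(n)}(y)|\lesssim(1+y)^{-\alpha-n}$ for $n\le4$. So $\tau(x)=\eta^{-1}\Phi(x/\delta)$, an approximate escape time from the origin, satisfies $|\tau^{(n)}|\lesssim\br x^{-\alpha-n}$. By Taylor's formula, the symmetry of $\rho$ and the bound $\ep^2\lesssim\br x^{2+\alpha}$,
\[
P\tau-\tau=\tfrac12s^2\ep^2\tau''+x(2x)^\alpha\tau'+O(\br x^\alpha)=-1+O(\br x^\alpha)\qquad\text{on }[0,1/4].
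\]
Put $\Delta_\ep=-\bar c(0)$, which tends to $\Delta$, and $v=u+\Delta_\ep\tau$. Then
\begin{equation}\label{veq}
|v-Pv|\lesssim\br x^\alpha\qquad\text{on }[0,1/4].
\end{equation}
We show that the local variance of $v$ does not accumulate at the origin.

\begin{proposition}\label{remainder}
For $\delta\le r\le1$ we have $\int_0^r\Gamma[v]\lesssim\Sigma\,r^{1-\gamma}$.
\end{proposition}
\begin{proof}
Lemma \ref{scales} applies to $u$ with $\lambda=1$ and $\mathcal E\lesssim\Sigma$. On $[1/20,1]$ the function $\tau$ is uniformly bounded and Lipschitz. Therefore $\int_{1/5}^1\Gamma[v]\lesssim\Sigma$, $\int_{1/4}^1v^2\lesssim\Sigma\ep^{-\gamma}$, and
\begin{equation}\label{vscale}
\iint_{y,y'\ge1/20,\ |y-y'|\le\ell}|v(y)-v(y')|^2dy\,dy'\lesssim\Sigma\,\ell^{1+\gamma}\ep^{-\gamma}\qquad(\ep\le\ell\le1).
\end{equation}

\emph{The range $r\lesssim\ep^{1/8}$.} Let $M=\sup_{\delta\le r\le1}r^{-1}\int_0^rv^2$. By \eqref{veq}, $f(v^2-(Pv)^2)\le2f|v||v-Pv|\lesssim|v|$ on $[0,1/4]$. Lemma \ref{green} and a dyadic decomposition give $M\lesssim\Sigma\ep^{-\gamma}+M^{1/2}\log(1/\delta)$, so $M\lesssim\Sigma\ep^{-\gamma}$. In the present range it follows that $\int_0^r\Gamma[v]\le\int_0^{r+\ep}v^2\lesssim\Sigma r^{1-8\gamma}$.

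\emph{The remaining range.} The rest of $[0,1/5]$ is covered by the intervals $I_n=g_0^n[g_0(1/5),1/5]$ with $n\le\ep^{-\alpha/8}$. By (F2), $(T^n)'\asymp|I_n|^{-1}\asymp(n+1)^{1+1/\alpha}$ on $I_n$. Let $T_\omega^i$ denote $i$ steps of the noisy system for a given noise sequence. Take $z\in I_n$ and $|x-z|\le\ep$, and put $d_i=|T_\omega^ix-T^iz|$. As long as $d_i\le\ep^{1/2}$, the H\"older continuity of $T'$ gives $d_{i+1}\le(1+C\ep^{\alpha/2})T'(T^iz)d_i+\ep$. Since $n\ep^{\alpha/2}\to0$, induction yields
\[
d_i\le2(i+1)\,\ep\,(T^i)'(z)\lesssim\ep^{5/8}\qquad(i\le n).
\]
Thus the noisy orbit stays in $[0,1/4]$ without reflection and ends in $[1/20,1/4]$. Moreover $(T^n_\omega)'\asymp|I_n|^{-1}$ on the $\ep$-neighbourhood $\hat I_n$ of $I_n$.

By \eqref{veq} and (F2), $|v-P^nv|\lesssim\log(n+2)$ on $\hat I_n$. By Jensen's inequality, a change of variables, and \eqref{vscale} with $\ell=C\ep/|I_n|$,
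\[
\int_{I_n}\Gamma[P^nv]\lesssim\frac1\ep\,\mathbb E\iint_{x,x'\in\hat I_n,\ |x-x'|\le2\ep}|v(T_\omega^nx)-v(T_\omega^nx')|^2dx\,dx'\lesssim\Sigma\,|I_n|^{1-\gamma}.
\]
As $|I_n|\gtrsim z^2$ for $z\in I_n$, we conclude that $\int_{I_n}\Gamma[v]\lesssim\Sigma\int_{I_n}z^{-2\gamma}dz$. Sum over $n$ and replace $\gamma$ by $\gamma/8$.
\end{proof}

\subsection{The oscillating part and the proof of Theorem \ref{thmA}}

Away from the origin we need the exact mean square of $D:=\ep(Ku)'$.

\begin{proposition}\label{batchelor}
If $\alpha<1/2$, then $D^2dx\to\sigma^2\chi^{-1}J\,dx$ weakly as measures on $[0,1]$.
\end{proposition}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Write $G=G_1+G_2$, with $G_1=-\Delta_\ep f\,(K\tau)'\circ T$ and $G_2=f\,(Kv)'\circ T$. By Lemma \ref{density}, $\eta^2\delta G_1(\delta y)\to j\Delta\Pi(y)$ pointwise. On the left branch this function is $O((1+y)^{-1-2\alpha})$. On the right branch, $\int_{1/2}^1G_1^2\lesssim\delta^{-1-2\alpha}=o(\eta^{-4}\delta^{-1})$. So the convergence holds in $L^2(0,\infty)$, and for each fixed $r>0$,
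\begin{equation}\label{G1}
\ep^2\int_0^rG_1^2=(b\Delta^2+o(1))\,(2\delta)^{1-3\alpha}.
\end{equation}
By \eqref{CR}, Lemma \ref{density} and Proposition \ref{remainder}, summed over dyadic intervals,
\begin{equation}\label{G2}
\ep^2\int_0^rG_2^2\lesssim\Sigma\int_0^r\br x^{-2\alpha-\gamma}dx\qquad(\delta\le r\le1).
\end{equation}

Let $\alpha>1/3$, and take $\gamma$ small. By Lemma \ref{variance}, the right side of \eqref{G2} with $r=1$ is $O(1)$ if $\alpha<1/2$, and $O(\delta^{2-4\alpha-2\gamma})$ otherwise. In both cases it is $o(\delta^{1-3\alpha})$, which proves (III).

Let $\alpha\le1/3$. For $\varphi\in C_c((0,1])$, the functions $\cL(\varphi f^2)$ converge uniformly to the continuous function $\cL(\varphi f_0^2)$. By Proposition \ref{batchelor},
\[
\ep^2\int\varphi\,G^2=\int\cL(\varphi f^2)D^2\to\sigma^2\int\varphi\,W .
\]
By \eqref{G1} and \eqref{G2}, when $\ep\to0$ and then $r\to0$, the mass $\ep^2\int_0^rG^2$ tends to $0$ if $\alpha<1/3$ and to $b\Delta^2$ if $\alpha=1/3$. This proves the convergence of measures in (I) and (II). Finally, $D$ is bounded in $L^2$ and $\ep\|u\|_2\to0$ by Lemma \ref{scales}, so $D\to0$ weakly. Hence $\ep\int\varphi G=\int\cL(\varphi f)D\to0$, and the bounded family $\ep G$ tends weakly to zero.
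\end{proof}

\section{The optimal response of the spectral gap}\label{s6}

In this section we prove Theorem \ref{thmB}. The main step is to show that a rescaled resolvent of $P$ converges in operator norm.

\subsection{The limiting operator}\label{s61}

Let $Z(y)=\int_y^\infty e^{-V}\lesssim e^{-V(y)}(1+y)^{-1-\alpha}$. The Green operator $\mathcal G$ of $-\cA$ with a Neumann condition at $0$ has kernel $Z(\max(y,z))e^{V(z)}$. On $L^2(0,\infty)$ consider
\[
\tilde S=e^{V/2}\mathcal Ge^{-V/2},\qquad S=F^{1/2}\mathcal GF^{-1/2}.
\]
The kernels of $\mathcal G$ and $\tilde S$ are $O((1+y+z)^{-1-\alpha})$, and $F\asymp(1+y)^{-\alpha}$. Hence $\tilde S$ and $S$ are Hilbert--Schmidt. The operator $\tilde S$ is self-adjoint and nonnegative, and its kernel is positive. So its top eigenvalue $1/\nu$ is simple, with positive eigenfunction $e^{V/2}\Psi$.

Multiplication by $B=F^{1/2}e^{-V/2}$ is bounded and injective, and $SB=B\tilde S$, $BS^*=\tilde SB$. The second relation embeds each generalised eigenspace of $S^*$ in the corresponding one of $\tilde S$. Consequently the nonzero spectrum of $S$ lies in $(0,1/\nu]$. By the first relation $1/\nu$ is an eigenvalue of $S$, and by the second it is algebraically simple. The eigenfunctions of $S$ and $S^*$ are $F^{1/2}\Psi$ and $F^{-1/2}e^V\Psi$, and their inner product is $1$.

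\subsection{Convergence of the resolvent}

For $\psi\in L^2([0,1],\mathbb C)$ let $\iota\psi=F_\ep^{1/2}\psi(\delta\,\cdot)\in L^2(0,\infty)$, so that $\|\iota\psi\|_2^2=\frac{\eta}{j\delta}\int f|\psi|^2$. Give $\mathcal H=\{\psi:\int f\psi=0\}$ the norm that makes $\iota$ an isometry, and let $\iota^*:L^2(0,\infty)\to\mathcal H$ be the adjoint.

For even $\varphi\in C_c^\infty(\R)$ put $\varphi^\delta=\varphi(\cdot/\delta)$. Expanding $g_0$ at the origin gives $\cL\varphi^\delta(\delta y)=\varphi-\eta(y^{1+\alpha}\varphi)'+O(\eta^2)$. Therefore, uniformly and with supports in a fixed compact set,
\begin{equation}\label{gen}
\eta^{-1}(L\varphi^\delta-\varphi^\delta)(\delta\,\cdot)\to\cA^*\varphi:=\varphi''-(y^{1+\alpha}\varphi)' .
\end{equation}

\begin{lemma}\label{compact}
Let $\psi\in\mathcal H$ and $\lambda\in\mathbb C$ be given along a sequence $\ep\to0$, with
\[
\|\iota\psi\|_2\lesssim1,\qquad0\le1-|\lambda|\lesssim\eta,\qquad\|\iota(P\psi-\lambda\psi)\|_2\lesssim\eta .
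\]
Then along a subsequence $\iota\psi\to F^{1/2}E$ in $L^2(0,\infty)$, where $E\in H^1_{\rm loc}[0,\infty)$. For even $\varphi\in C_c^\infty(\R)$,
\begin{equation}\label{weak}
\eta^{-1}\int_0^\infty\varphi\cdot(P\psi-\psi)(\delta\,\cdot)\to\int_0^\infty E\,\cA^*\varphi .
\end{equation}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\int f\,\big||\psi|^2-|P\psi|^2\big|\lesssim\delta$. So $\int h\,\Gamma[\psi]\lesssim\delta$ by \eqref{diss}, and Lemma \ref{scales} gives $\|\psi-\int\psi\|_2^2\lesssim\ep^{-\gamma}\delta$. Since $\int f\psi=0$, we have $|\int\psi|\le\|f\|_2\|\psi-\int\psi\|_2$. As $\alpha<1$, $\|f\|_2^2\lesssim\delta^{-\beta}$ for some $\beta\in(0,\alpha)$. Taking $\gamma$ small, we find $\|\psi\|_2^2=o(\delta^{1-\alpha})$. Lemma \ref{green} now gives $\int_0^r|\psi|^2\lesssim r\cdot o(\delta^{1-\alpha})+\delta$ for $r\ge\delta$. A dyadic sum yields, for $R\ge1$,
\[
\int_R^\infty|\iota\psi|^2\asymp\delta^{\alpha-1}\int_{R\delta}^1f|\psi|^2\lesssim o(1)+R^{-\alpha}.
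\]
It thus suffices to prove compactness on each $[0,R]$. There $h(\delta y)\gtrsim1/\eta$, so \eqref{CR} shows that $(K\psi)(\delta\,\cdot)$ is bounded in $H^1(0,R)$. Along a subsequence it converges locally uniformly to some $E\in H^1_{\rm loc}$. Since $T(\delta y)/\delta\to y$, we also have $(P\psi)(\delta\,\cdot)\to E$. Passing to a subsequence on which $\lambda$ converges, we see that $\psi(\delta\,\cdot)$ converges in $L^2_{\rm loc}$. Its limit is that of $(K\psi)(\delta\,\cdot)$, because $\ep/\delta\to0$. Finally \eqref{weak} follows from \eqref{gen} by duality.
\end{proof}

\begin{proposition}\label{resolvent}
The operators $S_\ep=\eta\,\iota(I-P)^{-1}\iota^*$ converge to $S$ in norm.
\end{proposition}
\begin{proof}
Let $\zeta_\ep\to\zeta$ weakly in $L^2(0,\infty)$ along a sequence, and suppose that $S_\ep\zeta_\ep$ is bounded. We claim that $S_\ep\zeta_\ep\to S\zeta$. Lemma \ref{compact} applies to $\psi=\eta(I-P)^{-1}\iota^*\zeta_\ep$ with $\lambda=1$. Let $F^{1/2}E$ be a limit point of $\iota\psi$. The function $(\iota^*\zeta_\ep)(\delta\,\cdot)$ is $F_\ep^{-1/2}\zeta_\ep$ minus a constant of modulus at most $\|\zeta_\ep\|_2(\int F_\ep)^{-1/2}=o(1)$. So \eqref{weak} gives $-\cA E=F^{-1/2}\zeta$ and $E'(0)=0$. Thus $E-\mathcal G(F^{-1/2}\zeta)$ is constant. It lies in $L^2(F\,dy)$ and $\int F=\infty$, so it vanishes. This proves the claim.

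If $\|S_\ep\|$ were unbounded, there would be $\zeta_\ep\to0$ with $\|S_\ep\zeta_\ep\|_2=1$, contrary to the claim. Hence the claim applies to all weakly convergent sequences. Since $S$ is compact, $\|S_\ep-S\|\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}

\emph{The eigenvalue.} Eigenvalues $\lambda\neq1$ of $P$ correspond to eigenvalues $\eta/(1-\lambda)$ of $S_\ep$, with the same algebraic multiplicity. An isolated simple eigenvalue and its projection are stable under norm convergence \cite[Chapter IV]{K}. So exactly one eigenvalue of $S_\ep$ lies near $1/\nu$, and it is simple and therefore real. This gives $\lambda=1-(\nu+o(1))\eta$, and real functions $\psi,k$ with $P\psi=\lambda\psi$, $L(fk)=\lambda fk$ and
\begin{equation}\label{efn}
\iota\psi\to F^{1/2}\Psi,\qquad\iota k\to F^{-1/2}e^V\Psi\qquad\text{in }L^2(0,\infty).
\end{equation}
Suppose that along a sequence there are eigenvalues $\lambda'\notin\{1,\lambda\}$ with $|\lambda'|\ge\lambda$. Lemma \ref{compact} applies to their normalised eigenfunctions, with a limit $E\ne0$. Choosing $\varphi$ with $\int\varphi E\ne0$ in \eqref{weak} shows that $(1-\lambda')/\eta$ has a finite limit $\nu'$. By Proposition \ref{resolvent}, $\nu'\neq0$ and $1/\nu'$ is an eigenvalue of $S$ other than $1/\nu$. So $\nu'>\nu$, and $|\lambda'|=1-(\nu'+o(1))\eta<\lambda$, a contradiction.

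Now put $p=\iota(\delta(K\psi)'\circ T)$. By \eqref{efn}, $\delta^2G^{\rm gap}(\delta\,\cdot)=-(1+o(1))\,\iota k\cdot p$. We treat the two factors in turn.

\emph{The factor $p$.} By \eqref{diss} and \eqref{CR}, $\|p\|_2^2\lesssim\eta\delta\ep^{-2}(1-\lambda^2)\int f\psi^2\lesssim1$. Let $d=\psi-\Psi(\cdot/\delta)$. The even extension of $\Psi$ is $C^2$, so for each $R$ we have $\int_0^{R\delta}d^2=o(\delta)$ and $\int_0^{R\delta}(Pd-d)^2=O(\eta^2\delta)$. For an even cutoff $\varphi\ge0$, \eqref{gen} gives
\[
\int\varphi^\delta\,\Gamma[d]\circ T=\int(L\varphi^\delta-\varphi^\delta)\,d^2+\int\varphi^\delta\big(d^2-(Pd)^2\big)=o(\eta\delta).
\]
By \eqref{CR}, $\delta(Kd)'(T(\delta\,\cdot))\to0$ in $L^2_{\rm loc}$. Hence $p\to F^{1/2}\Psi'$ in $L^2_{\rm loc}[0,\infty)$.

\emph{The factor $\iota k$.} Let $k_1=\cL(fk)/h$, so that $\lambda fk=K(hk_1)$ and $f=Kh$. Differentiating,
\[
\ep\lambda f(x)k'(x)=-\int\rho'(\omega)\,\tilde h(x+\ep\omega)\big(\tilde k_1(x+\ep\omega)-\lambda k(x)\big)d\omega .
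\]
Since $(\rho')^2\lesssim\rho$ and $\tilde h(x+\ep\omega)\lesssim f(x)$, Cauchy--Schwarz gives $\ep^2f(k')^2\lesssim K(hk_1^2)-\lambda^2fk^2$. By Jensen's inequality $\int hk_1^2\le\int fk^2$. So $\ep^2\int f(k')^2\lesssim\eta\int fk^2$, that is, $\|\iota(\delta k')\|_2\lesssim1$. On a unit interval $I\subset[0,1/\delta]$ the weight $F_\ep$ varies by a bounded factor, and hence
\[
\sup_I|\iota k|^2\lesssim\int_I|\iota k|^2+\int_I|\iota k|\,|\iota(\delta k')| .
\]
With \eqref{efn}, this shows that $\iota k$ is uniformly bounded and that $\lim_{R\to\infty}\limsup_{\ep\to0}\sup_{y\ge R}|\iota k|=0$.

The product $\iota k\cdot p$ therefore converges to $e^V\Psi\Psi'$ in $L^2(0,R)$ for each $R$, and its $L^2$ tails are uniformly small. So it converges to $-\Xi$ in $L^2(0,\infty)$. \qed

\section{Application to the example with $\alpha=1/2$}\label{s7}

The computations in \cite[Section 8.1]{AFG} use $\alpha=1/2$, a bump function satisfying (N), and $c(x)=-\cos x$, for which $\Delta>0$. By Theorems \ref{thmA} and \ref{thmB}, the spectral gap is of order $\ep^{2/5}$ and both maximal responses are of order $\ep^{-6/5}$. Both optimisers concentrate in a layer of width $\ep^{4/5}$, which is much wider than the noise. Their profiles $\Pi$ and $\Xi$ are positive and vanish at the origin. This matches the computed shape, a push away from the fixed point that drops to zero at the boundary.

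The dips at the preimages of $1/2$, in contrast, carry none of the norm in the limit. For fixed $r>0$, \eqref{CR} and Lemma \ref{variance} give $\ep^2\int_r^1G^2\lesssim\log(1/\ep)$, and therefore
\[
\int_r^1\dot T_c^2\lesssim\ep^{2/5}\log(1/\ep).
\]
For $\alpha<1/3$ and $\sigma>0$ the outcome is reversed: the share of the peak at the origin tends to zero, and the oscillations carry the whole norm.

\appendix

\section{Proof of Proposition \ref{batchelor}}\label{appA}

We recall some standard facts on Wigner (semiclassical) measures; see \cite{GL,LP} and \cite[Chapters 5 and 9]{Z}. Along a subsequence, a bounded family $q$ in $L^2(\R)$ has a finite positive measure $\wig[q]$ on $\R^2$, characterised by
\begin{equation}\label{wigner}
\int\varphi\,|\theta_\ep*q|^2dx\to\int\varphi(x)|\hat\theta(\xi)|^2d\wig[q]\qquad(\varphi\in C_c(\R),\ \theta\in L^1(\R,\mathbb C)).
\end{equation}
It is local in $x$, it is even in $\xi$ when $q$ is real, and $\wig[\theta_\ep*q]=|\hat\theta|^2\wig[q]$. If $\phi$ is a smooth increasing diffeomorphism of open intervals, then over its domain $\wig[\phi'\cdot q\circ\phi]$ is $\phi'(x)$ times the image of $\wig[q]$ under $(\phi(x),\xi)\mapsto(x,\phi'(x)\xi)$.

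Let $q=T'\cdot D\circ T$, and extend $q$ and $D$ by zero. They are bounded in $L^2$ by \eqref{CR} and Lemma \ref{variance}. By \eqref{poisson}, $\ep u'=\ep c'+q$ on each branch. Pass to a subsequence along which $\wig=\wig[q]$ exists. We shall identify $\wig$.

\emph{Step 1: the singular points carry no energy.} By Proposition \ref{remainder} and the bound on $\tau'$, for $r\ge\delta$,
\begin{equation}\label{tight}
\int_0^rh\,\Gamma[u]\lesssim\int_0^r\br x^{-\alpha}\big(\Gamma[v]+\ep^2\br x^{-2-2\alpha}\big)dx\lesssim r^{1-\alpha-\gamma}+\delta^{1-2\alpha}.
\end{equation}
By \eqref{CR}, it follows that $\wig$ gives no mass to $\{x=0\}$.

Let $O_A$ be the $A\ep$-neighbourhood of $\{0,1/2,1\}$. We claim that for each fixed $A$,
\begin{equation}\label{corner}
|u|+|D|+|q|\lesssim\ep^{-\alpha}\qquad\text{on }O_A ,
\end{equation}
so that these functions tend to zero in $L^2(O_A)$. Let $U,U_1$ be the primitives of $u,Ku$ vanishing at $0$. Lemma \ref{maxp} gives $|U(t)|\lesssim t^{1-\alpha}$. By \eqref{poisson}, $U(1-t)=O(t)+\frac12U_1(1-2t)$ for $t\le1/2$. So by \eqref{U1}, $M(t)=\sup_{x\ge1-t}|U(x)|$ satisfies $M(t)\le Ct+\frac12M(2t+\ep)$. Iteration gives $M(A\ep)\lesssim\ep\log(1/\ep)$. Differentiating \eqref{U1} now shows that $|Ku|\lesssim\ep^{-\alpha}$ within $O(\ep)$ of $\{0,1\}$. As $T$ maps $O_A$ to within $3A\ep$ of $\{0,1\}$, \eqref{corner} follows for $u$, then for $D$, and then for $q$.

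\emph{Step 2: an equation for $\wig$.} Outside $O_1$ we have $D=\rho_\ep*q+O(\ep)\one_{[0,1]}$. By \eqref{corner},
\begin{equation}\label{Dq}
\|D-\rho_\ep*q\|_2\to0,\qquad\text{so}\qquad\wig[D]=\hat\rho^2\wig .
\end{equation}
Split $q$ into its restrictions to the two branches. For compactly supported $\theta$, the cross term in \eqref{wigner} involves only the values of $q$ in some $O_A$, so it tends to zero. Each branch of $T$ extends to a smooth diffeomorphism on $(0,\infty)$. Hence, for measurable $\varphi\ge0$,
\begin{equation}\label{transport}
\int\varphi\,d\wig=\sum_i\int\frac1{g_i'(x)}\,\varphi\Big(g_ix,\frac\xi{g_i'(x)}\Big)\hat\rho(\xi)^2\,d\wig .
\end{equation}
Taking $\varphi=\one_{\{\xi=0\}}$ gives $\wig\{\xi=0\}\ge3\wig\{\xi=0\}$, so this set is null.

On $[0,1]\setminus O_1$ we have
\[
\Gamma[u](x)=\frac12\iint\rho(\omega)\rho(\omega')\Big|\int_\omega^{\omega'}q(x+\ep t)\,dt+O(\ep)\Big|^2d\omega\,d\omega' .
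\]
By \eqref{wigner} and \eqref{corner}, $\Gamma[u]dx$ converges weakly to the $x$-marginal of $(1-\hat\rho^2)\xi^{-2}\wig$. Lemmas \ref{density} and \ref{variance}, together with \eqref{tight}, give $\int f_0\,(1-\hat\rho^2)\xi^{-2}d\wig=\sigma^2$.

Let $Q$ be the Markov kernel on $(0,1]\times(0,\infty)$ that sends $(x,\xi)$ to $(g_ix,\xi/g_i'(x))$ with probability $g_i'(x)f_0(g_ix)/f_0(x)$. Let $m$ be the restriction of $f_0\,\xi^{-2}\wig$ to $\{\xi>0\}$. We have shown that
\begin{equation}\label{meq}
m=(\hat\rho^2m)Q,\qquad\int(1-\hat\rho^2)\,dm=\frac{\sigma^2}2 .
\end{equation}

\emph{Step 3: solving \eqref{meq}.} For $a>0$, the restriction $m_a$ of $m$ to $\{\xi>a\}$ is finite, since $\sup_{\xi>a}\hat\rho^2<1$. One step of $Q$ multiplies $\xi$ by a factor in $[1,3]$. So $m_a=e_a+(\hat\rho^2m_a)Q$, where $e_a$, the mass entering from $\{\xi\le a\}$, lives on $\{a<\xi\le3a\}$. Comparing total masses,
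\begin{equation}\label{balance}
\text{mass}(e_a)=\int_{\xi>a}(1-\hat\rho^2)\,dm\le\sigma^2/2 .
\end{equation}
Iteration gives $m_a\le\sum_{n\ge0}e_aQ^n$, the remainder having geometrically decreasing mass. Let $a\to0$ and apply Lemma \ref{renewal} below. We obtain
\[
m\le m^0:=\frac{\sigma^2}{2\chi}\,\mu(dx)\frac{d\xi}\xi .
\]
A change of variables shows that, for any density $\varphi$,
\begin{equation}\label{dual}
\Big(\varphi\,d\mu\,\frac{d\xi}\xi\Big)Q=\varphi\Big(Tx,\frac\xi{T'(x)}\Big)d\mu\,\frac{d\xi}\xi .
\end{equation}
Substituting the bound $m\le m^0$ repeatedly in \eqref{meq}, we get
\[
m\le m^*:=\prod_{n\ge1}\hat\rho\big(\xi/(T^n)'(x)\big)^2\,m^0 .
\]
The measure $m^*$ also solves the first equation of \eqref{meq}, and it is finite on $\{\xi>a\}$ because $\hat\rho(\xi)=O(1/\xi)$. So the equality in \eqref{balance} holds for $m^*$. By \eqref{dual}, its entering mass is at most $m^0\{a<\xi\le aT'(x)\}=\sigma^2/2$. Thus $\int(1-\hat\rho^2)dm^*\le\int(1-\hat\rho^2)dm$, which forces $m=m^*$.

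Consequently, whatever the subsequence,
\[
\wig[D]=\frac{\sigma^2}{2\chi}\,|\xi|\prod_{n\ge0}\hat\rho\big(\xi/(T^n)'(x)\big)^2dx\,d\xi .
\]
By \eqref{wigner} and \eqref{Dq}, $D^2dx$ converges to the $x$-marginal of this measure, which is $\sigma^2\chi^{-1}J\,dx$. \qed

\section{A uniform renewal theorem for the inverse branches}

We use the coordinate $t=\log\xi$, in which $Q$ sends $(x,t)$ to $(g_ix,t-\log g_i'(x))$. The next lemma is a renewal theorem of the kind proved by Kesten \cite{Kes} and Lalley \cite{Lal}. We need uniformity up to the neutral point, so we give a proof, following the method of Feller \cite[Chapter XI]{Fel}.

\begin{lemma}\label{renewal}
Let $\varphi$ be Lipschitz with compact support in $(0,1]\times\R$, and let $H=\sum_{n\ge0}Q^n\varphi$. Then $H(x,t)\to\chi^{-1}\iint\varphi\,d\mu\,dt$ as $t\to-\infty$, uniformly in $x\in(0,1]$.
\end{lemma}
\begin{proof}
The coordinate $t$ never decreases, and each step ending in $[r,1]$ increases it by a definite amount. So every path visits the support of $\varphi$ a bounded number of times. Hence $H$ is bounded, and it vanishes for large $t$. Summing over words,
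\[
f_0(x)H(x,t)=\sum_gg'(x)\,(f_0\varphi)\big(gx,t-\log g'(x)\big).
\]
By (F1), (F3) and the same bound on visits, $H$ is Lipschitz on each $[r,1]\times\R$.

By (F1) and (F2), the probability that the first $n$ steps from $x$ all use $g_0$ is
\[
(g_0^n)'(x)f_0(g_0^nx)/f_0(x)\asymp(g_0^n)'(x)^{1/(1+\alpha)} .
\]
So the chain eventually uses $g_1$, and thereby enters $Y=[1/2,1]$. The increase of $t$ up to that time has exponential tails, uniformly in $x$. It therefore suffices to prove uniform convergence on $Y$.

Let $H_*$ be a locally uniform limit of translates $H(x,t+t_n)$ with $t_n\to-\infty$. It is bounded, Lipschitz on each $[r,1]\times\R$, and $QH_*=H_*$. By optional stopping, on $Y\times\R$ it is harmonic for the induced chain, which applies each word $g_1g_0^l$ with positive probability. We show that $H_*$ is constant.

Fix $g=g_1g_0^l$, with fixed point $z_l$, and let $a_l=-\log g'(z_l)$. Let $M$ be the supremum over $Y\times\R$ of the harmonic function $H_*(x,t+a_l)-H_*(x,t)$. For a suitable limit $H_{**}$ of translates of $H_*$, the corresponding difference is at most $M$ on $Y\times\R$ and equals $M$ at some point $(x_0,0)$. It then equals $M$ at all the points $(g^nx_0,-\log(g^n)'(x_0))$, which have the form $(z_l,t'+na_l)+o(1)$. So the increments of the bounded sequence $H_{**}(z_l,t'+na_l)$ tend to $M$, and $M=0$. The same applies to $-H_*$, so $H_*$ has period $a_l$ in $t$ on $Y\times\R$.

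Now $a_l\to\infty$, and $a_{l+1}-a_l\to0$ by (F3), because $z_l\to1/2$ and $g_0'(0)=1$. These periods therefore generate a dense subgroup of $\R$, and $H_*$ is independent of $t$ on $Y\times\R$. Its maximum and minimum over $Y$ both propagate under $g_1$ to the point $1$. So $H_*$ is constant on $Y\times\R$, and by optional stopping it is constant everywhere.

To find the constant, integrate $H-QH=\varphi$ over $\{t>t_n\}$ and use \eqref{dual}. For large $n$,
\[
\iint\varphi\,d\mu\,dt=\int\!\!\int_0^{\log T'(x)}H(x,t+t_n)\,dt\,d\mu(x)\to\chi H_* .
\]
All limits of translates thus equal the stated constant, and the lemma follows.
\end{proof}

\end{document}
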